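# Relaying by Rounding for the Broadcast Relay Channel: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

*Abstract*—Razaghi and Caire study a two-antenna, two-user Gaussian broadcast channel assisted by a two-antenna relay with a common noiseless link of rate $R_0$. They state that, as the noise variance $N$ vanishes, every rate pair $(C_1,C_2)$ achievable without the relay can be raised by $R_0$ bits, divided arbitrarily between the users. If the additive error is required to vanish, this is false: for every invertible direct channel, it fails at the sum capacity once $R_0$ is large. We give a short proof of the corrected statement, under their rank condition on the relay channel. The whole enlarged region is achievable with vanishing relative error. A family of rate pairs gains every fixed $R_0$ with vanishing additive error if and only if $N^2\,2^{C_1+C_2}\to0$. The relay only rounds single samples and reduces them modulo an integer, and one strategy serves both users.

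## I. INTRODUCTION

The main result of Razaghi and Caire [1, eq. (5)] says that a quantize-and-forward relay enlarges the capacity region of a Gaussian multiple-input multiple-output (MIMO) broadcast channel by the full rate of the relay link at high SNR. Their argument starts from the optimal dirty-paper beamformers. It then applies a generalized hash-and-forward theorem for one user. For the other, it combines three-stage dirty paper coding with an extension of that theorem whose proof is deferred.

This paper replaces those tools by point-to-point codes and a rounding step. We do not prove the additive statement at every rate pair, because it is false. We prove it for exactly those families of rate pairs for which it holds at every link rate, and we prove the relative statement for the whole region. No result of [1] is used.

### A. Periodic Codes

Call a vector $w$ a *period* of a broadcast code if adding arbitrary integer multiples of $w$ to the transmitted symbols never changes the decision of either decoder. A period gives the source one free integer per symbol. If $w$ is short, a bounded integer costs little power. If $w$ is visible at the relay and the noise is small, that integer controls the output of a scalar quantizer there. The source can therefore write a new message on the relay link without disturbing the old messages.

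Short periods are easy to obtain. Take $w$ orthogonal to the channel vector of one user, and let the other user reduce its observation modulo a fine grid. The grid costs the latter user a constant number of bits, which is affordable away from the sum capacity.

### B. Related Work

The ingredients are known. Our periodic code is Tomlinson–Harashima precoding [2], [3], viewed as a modulo channel as in [4], in the zero-forcing arrangement of [5]. Integer shifts that modulo receivers cannot see are used in [6] to reduce power. Embedding a message by moving a signal into a prescribed quantizer cell is quantization index modulation [7]. Source control of what the relays forward underlies [8] and [9], which approximate the capacity of Gaussian broadcast relay networks within a constant gap. Such a gap does not resolve a fixed gain of $R_0$ bits.

The closest construction is that of Guo, Draper, and Yu [10]. They superpose a low-power signal on a Gaussian code and use a scalar modulo quantizer at the relay, gaining $R_0$ bits for a single destination whose noise is perfectly correlated with the relay's. Here the noises are independent and there are two users. Our contribution is to combine these ideas into a short proof and to determine where the statement of [1] holds.

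## II. MIMO BROADCAST CHANNEL WITH A DIGITAL RELAY LINK

The source sends $X\in\mathbb C^2$. The users and the relay observe

$$Y_i=h_i^*X+Z_i\quad(i=1,2),\qquad Y_r=G^*X+Z_r. \tag{1}$$

The $2\times2$ matrices $H=[h_1\ h_2]$ and $G$ are fixed. The four noise components are independent $\mathcal{CN}(0,N)$ variables, independent over time. Each codeword of length $n$ has energy at most $nP$, with $P>0$ fixed. The relay sends both users the same string of at most $nR_0$ bits. Logarithms are to base two, and $x^+=\max\{x,0\}$.

Let $\mathcal C_N$ be the capacity region without the relay. The single-user capacity bound gives

$$2^{C_i}\le 1+P\|h_i\|^2/N\qquad\text{for }(C_1,C_2)\in\mathcal C_N. \tag{2}$$

A *split* is a pair $\Delta_1,\Delta_2\ge0$ with $\Delta_1+\Delta_2\le R_0$. The region of [1] consists of the pairs $(C_1+\Delta_1,C_2+\Delta_2)$ formed from a point of $\mathcal C_N$ and a split.

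We use the following assumption. It is implied by the rank condition at the end of [1, Sec. V], applied to each user.

**(A)** For each $i$, there is a column $g$ of $G$ such that $h_i$ and $g$ are linearly independent.

*Theorem 1:* Assume (A), and fix $R_0>0$ and $0<\epsilon<1$. There is $c>0$ such that, for all sufficiently small $N$, the following hold for every $(C_1,C_2)\in\mathcal C_N$ and every split.

(a) The rates $R_i=(1-\epsilon)(C_i+\Delta_i)$ are achievable.

(b) The rates $R_i=(C_i+\Delta_i-\epsilon)^+$ are achievable, provided that

$$C_1+C_2\le 2\log(c/N). \tag{3}$$

In both cases it suffices for the relay to quantize single samples and forward the indices.

For invertible $H$, the sum capacity is $2\log(1/N)+O(1)$, so (3) removes only a strip of bounded width. For singular $H$, it removes nothing when $N$ is small.

Now let $(C_1,C_2)\in\mathcal C_N$ depend on $N$. Say that this family *gains $R_0$* if, for every $\epsilon>0$ and all sufficiently small $N$, the rates $(C_i+\Delta_i-\epsilon)^+$ are achievable for every split. The additive statement of [1] is that every family gains every $R_0$. The next theorem shows that the restriction in Theorem 1(b) is necessary.

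*Theorem 2:* Put $\lambda=\limsup_{N\to0}N^2\,2^{C_1+C_2}$. If the family gains $R_0$ by any relay strategy, then

$$2^{R_0}\lambda\le\frac{P^2}{4}\det(HH^*+GG^*). \tag{4}$$

Under (A), the family gains every $R_0>0$ if and only if $\lambda=0$.

## III. RATE IMPROVEMENT FROM A PERIOD

We first attach a new message to an arbitrary periodic code. Set $m=\lceil R_0\rceil$ and $M=2^m$, and write $[x]$ for an integer nearest to the real number $x$.

*Lemma 1:* Fix $0<\theta<1$ and a vector $w$ with $G^*w\ne0$. The following holds for all $N$ below a threshold that depends only on $\theta$ and $G^*w$. If $(R_1,R_2)$ is achievable without the relay by codes of power $P'$ and period $w$, then, for every split, $(R_1+\theta\Delta_1,R_2+\theta\Delta_2)$ is achievable with the relay at power $(\sqrt{P'}+2M\|w\|)^2$.

*Proof:* Choose $0<\eta<1/4$ with $1-H_b(2\eta)>\theta$, where $H_b$ is the binary entropy function. For block length $n$, put $n'=\lfloor nR_0/m\rfloor\le n$ and $L=mn'$. Select binary words of length $L$ greedily, at pairwise Hamming distances greater than $2\eta L$. Each choice excludes at most $2^{LH_b(2\eta)}$ words. This yields a code with at least $2^{\theta L}$ words that corrects $\eta L$ errors, which is Gilbert's bound [11].

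*Encoding:* Encode the new message with this binary code, and read the codeword as symbols $b_1,\dots,b_{n'}\in\{0,\dots,M-1\}$. Let $x_1,\dots,x_n$ be the codeword of the periodic code. Choose a column $g$ of $G$ with $g^*w\ne0$. For $t\le n'$, put $\xi_t=\operatorname{Re}(g^*x_t/g^*w)$ and send

$$X_t=x_t+k_tw,\qquad k_t=(2b_t-[\xi_t])\bmod 2M. \tag{5}$$

For $t>n'$, send $x_t$. Since $0\le k_t<2M$, the triangle inequality gives the stated power.

*Relaying:* The relay divides the sample at the antenna corresponding to $g$ by $g^*w$ and takes the real part. It obtains

$$V_t=\xi_t+k_t+\zeta_t,$$

where the $\zeta_t$ are i.i.d. $\mathcal N(0,N/(2|g^*w|^2))$. For $t\le n'$, it forwards

$$\hat b_t=[V_t/2]\bmod M. \tag{6}$$

This uses $L\le nR_0$ bits.

*Decoding:* Since $w$ is a period, both users decode their original messages exactly as before. By (5), $\xi_t+k_t$ is within $1/2$ of a point of $2b_t+2M\mathbb Z$. Hence $\hat b_t=b_t$ whenever $|\zeta_t|<1/2$.

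Take $N$ so small that $\Pr\{|\zeta_t|\ge1/2\}<\eta$. By the law of large numbers, with probability tending to one as $n\to\infty$, at most $\eta n'$ forwarded symbols are wrong. Then at most $\eta L$ bits are wrong, and both users recover the new message. Since $L/n\to R_0$, that message can carry rate $\theta\Delta_1$ for user one together with rate $\theta\Delta_2$ for user two. ∎

## IV. ACHIEVING THE ENLARGED REGION

It remains to construct codes with a short period.

*Proof of Theorem 1:* Choose $\theta<1$ so close to one that $\theta\ge1-\epsilon$ and $(1-\theta)R_0-\log\theta\le\epsilon$. Multiplying the SNR of a Gaussian channel of capacity $C$ by $\theta$ leaves the capacity

$$f(C)=\log(1-\theta+\theta2^C)\ \ge\ \max\{\theta C,\ C+\log\theta\}. \tag{7}$$

The first lower bound follows from concavity of the logarithm, and the second from dropping $1-\theta$.

We show that, under (3) and for small $N$, the rates

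$$R_i=f(C_i)+\theta\Delta_i,\qquad i=1,2, \tag{8}$$

are achievable. By (7), this proves (b), and it proves (a) whenever (3) holds. If (3) fails, then (2) forces both $C_i\ge\log(1/N)-O(1)\ge R_0/\epsilon$ for small $N$. In that case $(1-\epsilon)(C_i+\Delta_i)\le C_i$, so (a) holds without the relay.

### A. Independent Channel Vectors

Let $H$ be invertible. We treat $C_1\le C_2$. The other order is symmetric, and we take the smaller of the two resulting values of $c$ and of the two noise thresholds.

Put $u=h_2/\|h_2\|$, and define $v$ by $h_1^*v=1$ and $h_2^*v=0$. In $\mathbb C^2$, only multiples of $h_2$ are orthogonal to $v$, so (A) gives $G^*v\ne0$. Define $d>0$ by

$$\sqrt{\theta P}+(2M+1)\,d\,\|v\|=\sqrt P, \tag{9}$$

and set $c=d^2/(\pi e)$. For complex $z$, let $z\bmod d$ denote reduction of the real and imaginary parts to $[-d/2,d/2)$.

Given a code symbol $A$ for user one and a code symbol $S$ of power $\theta P$ for user two, send

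$$x=Su+\big((A-h_1^*u\,S)\bmod d\big)\,v.$$

The power is at most $(\sqrt{\theta P}+d\|v\|)^2$. User one reduces its observation modulo $d$. The users then see two separate memoryless channels,

$$Y_1\bmod d=(A+Z_1)\bmod d,\qquad Y_2=\|h_2\|S+Z_2, \tag{10}$$

and we apply Shannon's coding theorem to each.

User two achieves $\log(1+\theta P\|h_2\|^2/N)$, which is at least $f(C_2)$ by (2).

For user one, take $A$ uniform on the square of side $d$. The output is uniform, with differential entropy $\log d^2$. The noise $Z_1\bmod d$ has second moment at most $N$, so its differential entropy is at most $\log(\pi eN)$. User one therefore achieves

$$\log\frac{d^2}{\pi eN}=\log\frac cN\ \ge\ \frac{C_1+C_2}{2}\ \ge\ C_1\ \ge\ f(C_1).$$

Adding $dv$ to the input adds $d$ to $Y_1$ and nothing to $Y_2$, so both outputs in (10) are unchanged. Thus $w=dv$ is a period, and it does not depend on $N$. Lemma 1 and (9) give (8) at power $P$.

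### B. Parallel Channel Vectors

If $H$ is singular, the direct channel is a scalar Gaussian broadcast channel with power gains $a_i=\|h_i\|^2$, say $a_1\ge a_2$. Its capacity region [12, Ch. 5] is the union, over $p_1,p_2\ge0$ with $p_1+p_2\le P$, of the pairs satisfying

$$C_1\le\log\Big(1+\frac{a_1p_1}{N}\Big),\qquad C_2\le\log\Big(1+\frac{a_2p_2}{N+a_2p_1}\Big).$$

Multiplying both powers by $\theta$ multiplies each fraction by at least $\theta$. Hence $(f(C_1),f(C_2))$ is achievable at power $\theta P$.

Choose $w$ orthogonal to $h_1$ and $h_2$, with $2M\|w\|=\sqrt P-\sqrt{\theta P}$. It is a period of every code, and $G^*w\ne0$ by (A). Lemma 1 gives (8) on all of $\mathcal C_N$, so any $c$ will do. ∎

## V. A LIMIT ON THE SUM RATE IMPROVEMENT

*Proof of Theorem 2:* A receiver that holds $Y_1$, $Y_2$, and $Y_r$ can simulate the relay and both decoders. Put $F=HH^*+GG^*$. The point-to-point MIMO capacity formula [12, Ch. 9] then bounds every achievable pair:

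$$R_1+R_2\le\max_{K\succeq0,\ \operatorname{tr}K\le P}\log\det(I+KF/N).$$

For $2\times2$ matrices,

$$N^2\det(I+KF/N)=N^2+N\operatorname{tr}(KF)+\det K\det F.$$

Since $\operatorname{tr}(KF)\le P\operatorname{tr}F$ and $\det K\le P^2/4$, we obtain

$$N^2\,2^{R_1+R_2}\le N^2+NP\operatorname{tr}F+\frac{P^2}{4}\det F. \tag{11}$$

If the family gains $R_0$, then a sum rate of at least $C_1+C_2+R_0-2\epsilon$ is achievable for small $N$. Letting $N\to0$ and then $\epsilon\to0$ in (11) gives (4).

If (4) holds for every $R_0$, then $\lambda=0$. Conversely, if $\lambda=0$, then for each $c>0$ condition (3) holds for all small $N$, and Theorem 1(b) applies. ∎

### A. A Counterexample

Take $H=I$ and $G=\gamma I$ with $\gamma>0$, so that (A) holds. The pair $C_1=C_2=\log(1+P/(2N))$ lies in $\mathcal C_N$ and has $\lambda=P^2/4$. By (4), it can gain $R_0$ only if

$$R_0\le2\log(1+\gamma^2).$$

For $\gamma=1$, the limit is two bits, however fast the link is. Any given $R_0>0$ exceeds the limit when $\gamma$ is small.

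The failure occurs for every invertible $H$. Send power $P/2$ along $h_2$ to user two, and power $P/2$ orthogonally to $h_2$ to user one. By Costa's theorem [13], Gaussian interference known to the encoder costs no rate. Hence, as in [5], $\mathcal C_N$ contains the pair

$$C_1=\log\Big(1+\frac{P|\det H|^2}{2N\|h_2\|^2}\Big),\qquad C_2=\log\Big(1+\frac{P\|h_2\|^2}{2N}\Big).$$

Sum-capacity points therefore satisfy $N^2\,2^{C_1+C_2}\ge P^2|\det H|^2/4$. By (4), they do not gain $R_0$ when

$$R_0>\log\frac{\det(HH^*+GG^*)}{\det(HH^*)}.$$

### B. Discussion

Consider the dirty-paper scheme of [1, Sec. III], with user one encoded first. Its unit beams $v_1,v_2$ and powers $p_1,p_2$ may depend on $N$. The argument there recovers the interfering signal $U_2$ from $U_1$ and $Y_1$ by neglecting the noise. The relative mean-square error of this recovery is $1/(1+\rho)$, where $\rho=p_2|h_1^*v_2|^2/N$. The step therefore needs $\rho\to\infty$.

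The rates of that scheme satisfy

$$N^2\,2^{C_1+C_2}\le\Big(N+\frac{P\|h_1\|^2}{1+\rho}\Big)\big(N+P\|h_2\|^2\big).$$

Thus $\rho\to\infty$ implies $\lambda=0$, and under (A) Theorem 2 gives the full gain for either user. This covers all fixed beams and powers with nonzero interference at user one. The single-user corners also have $\lambda=0$, so the assertion of [1] about the cut-set bounds on individual rates holds under (A). At the sum capacity of an invertible channel, however, the same inequality shows that $\rho$ stays bounded.

The argument in [1, Sec. V] for the user encoded second has a related gap. Since $v_2=v_3$ there, subtracting the last two coordinates of [1, (42)] shows that the coefficient of $\tilde U_2$ in [1, (38)] is zero whenever $h_2^*v_2\ne0$. The relay's projection is then a multiple of $Y_2$ plus noise of variance $O(N)$. Condition [1, (39)] forces the quantizer to resolve this noise, so the noise cannot be neglected in [1, (40)].

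## VI. CONCLUSION

A broadcast code with a short period lets the source dictate the output of a scalar relay quantizer at small cost in power. Under (A), this gives the region of [1] with vanishing relative error. It also gives the full additive gain whenever $N^2\,2^{C_1+C_2}\to0$, and no other family of rate pairs obtains that gain for every link rate. We have not determined, for a family with $\lambda>0$, which of the link rates permitted by (4) can be gained in full.

## REFERENCES

[1] P. Razaghi and G. Caire, "Relay strategies based on cross-determinism for the broadcast relay channel," arXiv preprint, Oct. 2010.

[2] M. Tomlinson, "New automatic equaliser employing modulo arithmetic," *Electron. Lett.*, vol. 7, 1971.

[3] H. Harashima and H. Miyakawa, "Matched-transmission technique for channels with intersymbol interference," *IEEE Trans. Commun.*, vol. 20, 1972.

[4] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

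[5] G. Caire and S. Shamai, "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[6] B. M. Hochwald, C. B. Peel, and A. L. Swindlehurst, "A vector-perturbation technique for near-capacity multiantenna multiuser communication, Part II: Perturbation," *IEEE Trans. Commun.*, vol. 53, 2005.

[7] B. Chen and G. W. Wornell, "Quantization index modulation: A class of provably good methods for digital watermarking and information embedding," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[8] S. Kannan, A. Raja, and P. Viswanath, "Approximately optimal wireless broadcasting," arXiv:1011.2835, 2010.

[9] S. H. Lim, K. T. Kim, and Y.-H. Kim, "Distributed decode-forward for relay networks," arXiv:1510.00832, 2015.

[10] Y. Guo, S. C. Draper, and W. Yu, "Modulo quantization coding for primitive relay and diamond channels with correlated noises," arXiv:2606.22313, 2026.

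[11] E. N. Gilbert, "A comparison of signalling alphabets," *Bell Syst. Tech. J.*, vol. 31, 1952.

[12] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[13] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.
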